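\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\cc}[2]{#1 \,\|\, #2}

\title{Effective Model Construction for Non-Horn\\ Clause Sets Saturated by Hyperresolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a canonical minimal model for every finite satisfiable set of constrained clauses that is saturated under positive hyperresolution. The clauses need not be Horn. The constraints may come from any structure with a decidable theory in which satisfiable formulas have solutions in ground terms, for example linear arithmetic or a free term algebra. Non-ground clauses can be evaluated in the model, and equality of two such models is decidable. Over term algebras, the entire first-order theory of the model is decidable. Thus, whenever hyperresolution terminates on a satisfiable first-order clause set without equality, it yields a Herbrand model in which every sentence can be evaluated. Over linear arithmetic, we give a saturated set all of whose minimal models have undecidable theories.
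\end{abstract}

\section{Introduction}

A resolution prover that stops without a refutation has shown that a counterexample exists. Its user then wants to ask questions about that counterexample. Ferm\"uller and Leitsch turned this wish into four postulates~\cite{FL96,CLP04}. A model representation should denote a unique interpretation, and there should be algorithms for testing ground atoms, for evaluating clauses or even arbitrary formulas, and for testing whether two representations denote the same model.

Saturation alone does not provide this. In the model that the completeness proof of superposition~\cite{BG94} attaches to a saturated set, even ground atoms are undecidable in general~\cite{HW09}. The positive results known to us restrict either the clauses or the queries. Ferm\"uller and Leitsch~\cite{FL96} treat hyperresolution when the literals of each derived positive clause share no variables, so that disjunctions can be split. Peltier~\cite{Pel03a,Pel03b} extracts models from more general saturated sets; as far as we know, his constructions do not evaluate non-ground clauses in general. Janota, Rawson and Schulz~\cite{JRS26} evaluate ground equations for unit equational saturations.

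For constrained Horn clauses, Bromberger, Leutgeb and Weidenbach~\cite{BLW23} meet all four postulates. They show that a Horn set over linear arithmetic that is saturated by ordered resolution has a \emph{symbolic} least model, in which each predicate is defined by an arithmetic formula. Forward reasoning on Horn clauses gives such models as well~\cite{WER26}. Bromberger et al.\ name non-Horn clauses, richer first-order fragments and other constraint domains as the next goals.

Beyond Horn clauses there is no least model, and there may be no symbolic model at all (Example~\ref{ex:double}). We show that a model which can be queried exists nevertheless. Let $N$ be a finite satisfiable set of constrained clauses that is saturated under positive hyperresolution.
\begin{enumerate}
\item Over every effective background structure (Definition~\ref{def:effective}), $N$ has a canonical minimal model $\I_N$ with decidable clause evaluation and a decidable equivalence test (Theorem~\ref{thm:clauses}). This covers linear arithmetic over $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, non-linear real arithmetic, and free function symbols. It is also decidable whether a clause holds in \emph{all} minimal models (Proposition~\ref{prop:all}).
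\item Over a free term algebra, every first-order sentence can be evaluated in $\I_N$ (Theorem~\ref{thm:formulas}). This solves the model building problem for hyperresolution in first-order logic without equality, with no condition on the shape of the clauses. The same holds over $\mathbb Q$ if different atoms of a positive clause are linked only by equations and disequations.
\item Over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, there is such a set $N$ with linear constraints for which no minimal model has a decidable theory (Theorem~\ref{thm:limit}).
\end{enumerate}
The first result also holds for the ordered calculus of~\cite{BLW23}, extended by factoring, if the positive literals of non-Horn clauses use only the greatest predicate (Proposition~\ref{prop:ordered}). This includes all saturated Horn sets. Any input can be renamed so that its saturation meets the condition, although the renaming may affect termination. We do not treat ordered saturations that violate the condition.

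The usual model construction decides one ground atom at a time. Ours decides one \emph{query} at a time: it creates a counterexample to the query if the earlier decisions still allow one. Saturation turns this test into a sentence of the background theory. To handle quantifier alternation, we show that a bounded number of earlier decisions explains every failure.

The method is a form of Robinson's finite forcing~\cite{BR70}. The description of minimal models by positive consequences is classical for disjunctive databases~\cite{Min82,YH85,BDP04}. The closest model-theoretic result is due to Mutchnik~\cite[Proposition~2.1]{Mut22}: if a theory does not have the finite cover property, then its expansion by a predicate that avoids a definable relation has a model companion. Section~\ref{sec:formulas} rests on the same idea. We need computable bounds and a model on the standard universe, and we give a direct proof.

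Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} builds the model and evaluates clauses. Section~\ref{sec:formulas} treats arbitrary formulas and returns to the postulates. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Background Structures}

We fix a structure $\A$ with universe $\U$ over a computable signature. A \emph{constraint} is any first-order formula of $\A$, and may use equality.

\begin{definition}[Effective Structure]\label{def:effective}
The structure $\A$ is \emph{effective} if its first-order theory is decidable and every satisfiable constraint has a solution that consists of values of ground terms.
\end{definition}

Throughout, $\A$ is effective. Linear arithmetic over $\mathbb Z$ is effective, and so is linear arithmetic over $\mathbb Q$ or $\mathbb R$ with rational constants. For $\mathbb R$ this uses that $\mathbb Q$ is an elementary substructure. In the same way, the real field with constants for the real algebraic numbers is effective.

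A \emph{term algebra} consists of the ground terms over a finite signature with at least one constant. We expand it by testers and selectors. The tester for $f$ holds of the terms with head symbol $f$. The $i$-th selector for $f$ maps $f(t_1,\dots,t_n)$ to $t_i$ and fixes all terms with another head symbol. We use the following classical result~\cite{Mal71}, \cite[Section~2.7]{Hod93}: the theory of a term algebra is decidable, and every formula is equivalent to a quantifier-free formula with testers and selectors. By decidability, that formula can be computed.

\subsection{Constrained Clauses and Interpretations}

We fix a finite set of free predicate symbols. An \emph{atom} is always an atom of a free predicate, and a \emph{ground atom} is an expression $P(\vec a)$ with $\vec a$ in $\U$. An \emph{interpretation} is a set of ground atoms, namely those that are true. A model is \emph{minimal} if no proper subset of it is a model.

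A \emph{constrained clause} $\cc{\Lambda}{C}$ consists of a constraint $\Lambda$ and a disjunction $C$ of literals whose arguments are variables. It stands for the universal closure of $\Lambda\to C$. In examples we write terms as arguments; they can be moved into $\Lambda$ by equations. In particular, an ordinary first-order clause without equality is a constrained clause over a term algebra, and its models in our sense are its Herbrand models.

The \emph{instances} of $\cc{\Lambda}{C}$ are the ground clauses $C\beta$ for the solutions $\beta$ of $\Lambda$. They are sets of literals unless stated otherwise. A clause is \emph{positive} if it has no negative literal. We write $\square\notin N$ if no instance of a clause in $N$ is empty. For atoms $A$ and $B$, the constraint $A\equiv B$ equates their arguments if their predicates agree, and is false otherwise.

\subsection{Saturation}

\begin{definition}[Saturation]\label{def:sat}
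A clause set $N$ is \emph{saturated} under positive hyperresolution if the following holds. Let
\[
\neg A_1\vee\dots\vee\neg A_n\vee D,\qquad C_1\vee A_1,\quad\dots,\quad C_n\vee A_n
\]
be instances of $N$, where the $A_i$ are distinct, $D$ and the $C_i$ are positive, and $A_i\notin C_i$. Then $D\vee C_1\vee\dots\vee C_n$ contains an instance of $N$.
\end{definition}

By the usual lifting argument, this holds for the result of every terminating run of positive hyperresolution~\cite{Rob65} with factoring and subsumption. No ordering restricts the choice of $A_i$ in $C_i\vee A_i$.

We also recall the ordered calculus of~\cite{BLW23}. It orders signed predicates by $P_1\prec\neg P_1\prec P_2\prec\neg P_2\prec\cdots$. A well-order on argument tuples refines this to a well-order on ground literals. Ground clauses are multisets here, and are compared by the multiset extension.

Call a literal \emph{leading} if it has the greatest signed predicate in its clause. In~\cite{BLW23}, a literal may be resolved upon if some grounding of the first-order part of the clause makes it maximal. This applies to every leading literal, since all variables can be mapped to the same value.

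\begin{definition}[Ordered Saturation]
A clause set $N$ is \emph{$\prec$-saturated} if the conclusion $E$ of each inference
\[
\frac{C\vee A\qquad D\vee\neg A}{C\vee D}
\qquad\qquad
\frac{C\vee A\vee A}{C\vee A}
\]
on leading literals of instances of $N$ is entailed by the instances $E'\preceq E$ of $N$.
\end{definition}

For Horn clauses the second rule, factoring, never applies. So the saturated sets of~\cite{BLW23} are $\prec$-saturated.

\section{Model Construction}\label{sec:model}

The construction needs only the following consequence of saturation.

\begin{definition}[Basis]
A \emph{basis} of $N$ is a finite set $H$ of positive constrained clauses such that $\square\notin H$, $N\models H$, and every minimal model of $H$ satisfies $N$. A set of ground atoms is \emph{independent} if it contains no instance of $H$.
\end{definition}

The models of $H$ are the complements of the independent sets. Instances are finite, so every independent set extends to a maximal one. Hence every model of $H$ contains a minimal model of $H$. It follows that $N$ and $H$ have the same minimal models, and that
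\begin{equation}\label{eq:ind}
F\text{ is independent}\quad\Longleftrightarrow\quad\text{some model of $N$ is disjoint from $F$.}
\end{equation}
Moreover, every atom $A$ of a minimal model $\I$ is \emph{supported}: it is the only true atom of some instance of $H$. Otherwise $\I\setminus\{A\}$ would be a model of $H$.

\begin{proposition}\label{prop:hyper}
If $N$ is finite and saturated and $\square\notin N$, then the positive clauses of $N$ form a basis of $N$.
\end{proposition}

\begin{proof}
Let $\I$ be a minimal model of the positive clauses. Suppose that it falsifies an instance $\neg A_1\vee\dots\vee\neg A_n\vee D$ with $D$ positive. Each $A_i$ is true, so it is supported by a positive instance $C_i\vee A_i$ with $C_i$ false. By saturation, the false clause $D\vee C_1\vee\dots\vee C_n$ contains an instance of $N$. This instance is positive and false in $\I$, a contradiction.
\end{proof}

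\begin{proposition}\label{prop:ordered}
Let $N$ be finite and $\prec$-saturated with $\square\notin N$, and let $T$ be the greatest predicate. Suppose that all positive literals of non-Horn clauses of $N$ have predicate $T$. Then a basis of $N$ can be computed.
\end{proposition}

\begin{proof}
Let $R$ consist of the clauses of $N$ with a positive leading literal. Each has the form $\cc{\Lambda}{\neg B_1\vee\dots\vee\neg B_l\vee C}$, where $C$ consists of atoms of one predicate $P$ and the $B_i$ have smaller predicates. Unless $P=T$, the clause $C$ is a single atom.

For $P\neq T$ we unfold these clauses as in~\cite{BLW23}. By induction along $\prec$, let $\delta(P(\vec x))$ be the disjunction, over the clauses of $R$ for $P$, of
\[
\exists\vec y\,\bigl(\Lambda\wedge\delta(B_1)\wedge\dots\wedge\delta(B_l)\wedge C\equiv P(\vec x)\bigr),
\]
where $\vec y$ lists the variables of the clause. Let $H$ contain $\cc{\Lambda\wedge\bigwedge_i\delta(B_i)}{C}$ for each clause of $R$. By induction, $R$ entails $\delta(B)\to B$ for all atoms $B$ with a predicate other than $T$. So $N\models H$.

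Let $\I$ be a minimal model of $H$. A predicate other than $T$ occurs in $H$ only in unit clauses, so $\delta$ defines its interpretation in $\I$. Hence $\I\models R$.

Suppose that $\I\not\models N$, and let $E$ be the least false instance. It is not empty and not an instance of $R$. So $E=D\vee\neg A$, where $\neg A$ is leading and $A\in\I$. Let $P$ be the predicate of $A$ and put $\J=\I\setminus\{A\}$. An instance of $H$ that supports $A$ comes from an instance of $R$ with leading predicate $P$, and that instance is false in $\J$.

Let $E'$ be the least instance of $N$ that is false in $\J$. Its signed predicates are then at most $P$. So $E'\prec E$, and $E'$ is true in $\I$. Therefore $A$ occurs in $E'$ and is leading there. It occurs only once: otherwise the factor of $E'$ would be false in $\J$, and by saturation so would an instance smaller than $E'$. Thus $E'=C'\vee A$, where $C'$ contains neither $A$ nor $\neg A$ and is false in $\I$.

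The resolvent $C'\vee D$ is false in $\I$ and smaller than $E$. By saturation, some instance smaller than $E$ is false in $\I$, a contradiction.
\end{proof}

Over arithmetic, the hypothesis on $T$ can be arranged before saturation. Mark the predicates that occur positively in a non-Horn clause. Then repeatedly mark the positive predicates of every clause that contains a marked predicate. Replace the $i$-th marked predicate $P(\vec x)$ by $T(i,\vec x,0,\dots,0)$ for a new greatest predicate $T$. Now every clause is either a Horn clause without $T$, or has no positive literals other than $T$-atoms. Both inference rules preserve this property.

From now on $H$ is a basis of $N$. We write each of its clauses as $\cc{\Lambda}{B_1\vee\dots\vee B_r}$, where all arguments of $B_1,\dots,B_r$ are distinct variables and $\Lambda$ has no other free variables. This is achieved by adding equations and existential quantifiers to $\Lambda$. Independence of a list of atoms is then expressed by the constraint
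\[
\Ind(A_1,\dots,A_k)\;:=\;\bigwedge\;\neg\exists\vec z\,\Bigl(\Lambda\wedge\bigwedge_{j=1}^r B_j\equiv A_{g(j)}\Bigr).
\]
The outer conjunction ranges over the clauses of $H$, with fresh variables $\vec z$, and over all maps $g\colon\{1,\dots,r\}\to\{1,\dots,k\}$.

The next step removes true atoms from queries, so that independence is all we need to test.

\begin{definition}[Pattern]
A \emph{pattern} is a formula
\[
\pi(\vec x)\;=\;\exists\vec y\,\bigl(\theta(\vec x,\vec y)\wedge\neg A_1\wedge\dots\wedge\neg A_k\bigr),
\]
where $\theta$ is a constraint, $k\geq0$, and the arguments of the atoms $A_i$ are among $\vec y$. We write $\vec A(\vec b)$ for the set of these atoms under $\vec y\mapsto\vec b$. A \emph{pattern formula} is a finite disjunction of patterns.
\end{definition}

Up to logical equivalence, pattern formulas include all constraints and negative literals, and are effectively closed under $\wedge$, $\vee$ and $\exists$.

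\begin{lemma}\label{lem:atom}
For every atom $A$ one can compute a pattern formula that is equivalent to $A$ in all minimal models of $N$.
\end{lemma}

\begin{proof}
Take the disjunction of the formulas
\[
\exists\vec z\,\Bigl(\Lambda\wedge\bigwedge_{j\in J}B_j\equiv A\wedge\bigwedge_{j\notin J}\neg B_j\Bigr)
\]
over all clauses of $H$ and all nonempty $J\subseteq\{1,\dots,r\}$. If a disjunct holds in a model of $H$, then some $B_j$ with $j\in J$ is true, so $A$ is true. Conversely, a true atom of a minimal model is supported, and the supporting instance satisfies a disjunct.
\end{proof}

Consequently, for each clause $\cc{\Lambda}{C}$, the formula $\Lambda\wedge\neg C$ describing its counterexamples is equivalent in all minimal models to a computable pattern formula.

\begin{proposition}[All Minimal Models]\label{prop:all}
Given a basis of $N$ and a constrained clause, one can compute a constraint whose solutions are exactly the assignments under which the clause fails in some minimal model of $N$. In particular, it is decidable whether the clause holds in all minimal models.
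\end{proposition}

\begin{proof}
Every independent set is disjoint from some minimal model, and no other set is. So a pattern $\pi(\vec x)$ holds at $\vec a$ in some minimal model if and only if $\vec a$ satisfies $\exists\vec y\,(\theta\wedge\Ind(A_1,\dots,A_k))$. Apply this to each disjunct of the pattern formula for $\Lambda\wedge\neg C$.
\end{proof}

A satisfiable Horn set has only one minimal model. Applied to the unit clauses $P(\vec x)$, the proposition then shows that this model is symbolic, as in~\cite{BLW23}. In general we must choose among the minimal models, and the choices for different queries must agree.

Fix a computable enumeration $\pi_0,\pi_1,\dots$ of all closed patterns, a computable enumeration of all tuples of ground terms, and a well-order on the ground atoms. None of these depends on $N$.

\begin{definition}[Canonical Model]\label{def:model}
Let $F_0=\emptyset$. At stage $n$, write $\pi_n=\exists\vec y\,(\theta\wedge\neg A_1\wedge\dots\wedge\neg A_k)$ and consider the constraint
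\begin{equation}\label{eq:stage}
\theta(\vec y)\wedge\Ind(F_n,A_1,\dots,A_k).
\end{equation}
If it is satisfiable, the stage \emph{succeeds}, and $F_{n+1}=F_n\cup\vec A(\vec b)$ for its first solution $\vec b$ in ground terms. Otherwise the stage \emph{fails}, and $F_{n+1}=F_n$.

Starting from $\bigcup_nF_n$, go through all ground atoms in their well-order and add each atom that keeps the set independent. Call the result $F$. The \emph{canonical model} $\I_N$ is the complement of $F$.
\end{definition}

Each $F_n$ is finite, and the arguments of its atoms are given by ground terms. So \eqref{eq:stage} is indeed a constraint, and every stage is computable because $\A$ is effective. The final pass matters only if $\U$ has unnamed elements, as $\mathbb R$ does. No algorithm below executes it.

\begin{lemma}\label{lem:truth}
The interpretation $\I_N$ is a minimal model of $N$, and $\I_N\models\pi_n$ if and only if stage $n$ succeeds.
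\end{lemma}

\begin{proof}
Each step preserves independence, and so do unions of chains. The final pass makes $F$ maximal. Hence $\I_N$ is a minimal model of $H$, and thus of $N$.

If stage $n$ succeeds, the chosen tuple witnesses $\pi_n$. Conversely, let $\vec b$ witness $\pi_n$ in $\I_N$. Then $F_n\cup\vec A(\vec b)$ is a subset of $F$ and therefore independent. So $\vec b$ satisfies~\eqref{eq:stage}.
\end{proof}

\begin{theorem}[Clause Evaluation and Equivalence]\label{thm:clauses}
Let $\A$ be effective, and let $N$ and $N'$ be finite clause sets over the same predicates, given with bases.
\begin{enumerate}
\item The minimal model $\I_N$ depends only on the set of models of $N$.
\item It is decidable whether $\I_N$ satisfies a given constrained clause.
\item $\I_N=\I_{N'}$ if and only if $\I_N\models N'$ and $\I_{N'}\models N$. Hence this equality is decidable.
\end{enumerate}
In particular, this holds for the saturated sets of Propositions~\ref{prop:hyper} and~\ref{prop:ordered}.
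\end{theorem}

\begin{proof}
The construction uses $H$ only through independence, so the first claim follows from~\eqref{eq:ind}.

By Lemma~\ref{lem:atom}, the negation of a clause is equivalent in $\I_N$ to a computable finite disjunction of closed patterns. Find their indices and run the construction up to the largest one. By Lemma~\ref{lem:truth}, the clause holds if and only if the stages of all these patterns fail.

For the third claim, one direction is immediate. For the other, assume $\I_N\models N'$ and $\I_{N'}\models N$. We show by induction that the two constructions agree at every step, including the steps of the final pass. Limits are unions, so consider a single step and suppose that both constructions have reached the same set $G$.

Both inspect the same ordered list of candidate sets, and add the first candidate, if any, that preserves independence. Suppose that the construction for $N$ adds $S$. Then $G\cup S$ is disjoint from $\I_N$, which is a model of $N'$. By~\eqref{eq:ind}, the candidate $S$ is also eligible for $N'$. The same holds with $N$ and $N'$ exchanged. So both constructions add the same candidate, or neither adds one.
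\end{proof}

\begin{example}[No Symbolic Model]\label{ex:double}
Over linear arithmetic on $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, let $N$ consist of
\[
\cc{x\geq1}{P(x)\vee P(2x)},\qquad
\cc{x\geq1}{\neg P(x)\vee\neg P(2x)\vee\neg P(4x)}.
\]
In a hyperresolution step, the side premise for $P(2a)$ leaves either $P(a)$ or $P(4a)$. The conclusion then contains the whole side premise for that atom. So $N$ is saturated. A predicate defined in linear arithmetic is constant on all large multiples of some positive integer, and therefore violates one of the two clauses. So $N$ has no symbolic model.

Consider the query $\cc{x\geq1}{\neg P(2x)\vee\neg P(4x)}$. In a minimal model, its negation is equivalent to $\exists x\,(x\geq1\wedge\neg P(x)\wedge\neg P(8x))$. For any finite independent set $F_n$, every sufficiently large $x$ keeps $F_n\cup\{P(x),P(8x)\}$ independent. So the query is false in $\I_N$.
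\end{example}

\begin{example}[No Finite Model]\label{ex:herbrand}
Over a constant $a$ and a unary function $f$, take the clauses
\begin{gather*}
R(x,y)\vee R(y,x),\qquad E(x,x),\qquad \neg R(x,y)\vee\neg R(y,x)\vee E(x,y),\\
\neg E(f(x),f(y))\vee E(x,y),\qquad\neg E(f(x),a).
\end{gather*}
Every ground hyperresolvent contains an instance of one of the first two clauses, so the set is saturated. The first clause cannot be split. In every model, $E(f^j(a),f^i(a))$ is false for $j>i$. Hence there is no finite first-order model, and $R$ orients each pair of distinct ground terms in exactly one direction. No constraint defines such a relation: by quantifier elimination, a constraint cannot distinguish $(f^i(a),f^j(a))$ from $(f^j(a),f^i(a))$ once $i$ and $j-i$ are large. The next section shows that $\I_N$ nevertheless has a decidable theory.
\end{example}

\section{Formula Evaluation}\label{sec:formulas}

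To evaluate arbitrary formulas, we must close pattern formulas under negation. A pattern is false in $\I_N$ because finitely many false atoms rule out all of its witnesses. If the number of atoms needed is bounded independently of the parameters, then this reason is itself a pattern formula.

\begin{definition}[Obstruction]
Fix a pattern $\pi(\vec x)=\exists\vec y\,(\theta\wedge\neg A_1\wedge\dots\wedge\neg A_k)$. A \emph{scheme} $s$ consists of a clause $\cc{\Lambda}{B_1\vee\dots\vee B_r}$ of $H$, a set $J\subseteq\{1,\dots,r\}$, and a map $g\colon J\to\{1,\dots,k\}$ such that $B_j$ and $A_{g(j)}$ have the same predicate.

Let $\kappa_s(\vec y,\vec z)$ be $\Lambda$ with the arguments of $B_j$ replaced by those of $A_{g(j)}$ for each $j\in J$. Here $\vec z$ lists the arguments of the remaining atoms, which form the set $\vec B_s(\vec z)=\{B_j\mid j\notin J\}$.

An \emph{obstruction} is a pair $(s,\vec c)$, where $\vec c$ assigns values to $\vec z$. Its \emph{base} is $\vec B_s(\vec c)$, and it \emph{blocks} the solutions of $\kappa_s(\vec y,\vec c)$.
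\end{definition}

Let $G$ be any set of ground atoms. An instance of $H$ inside $G\cup\vec A(\vec b)$ splits into the atoms that lie in $\vec A(\vec b)$ and a remainder in $G$. Therefore
\begin{equation}\label{eq:block}
G\cup\vec A(\vec b)\text{ is not independent}
\iff
\text{an obstruction with base in $G$ blocks }\vec b.
\end{equation}
There are finitely many schemes. If $G$ is finite, only finitely many obstructions have their base in $G$.

\begin{definition}[Cover Bound]
A number $m$ is a \emph{cover bound} for $\pi$ if the following holds for all $\vec a$. Whenever finitely many obstructions together block all solutions of $\theta(\vec a,\vec y)$, at most $m$ of them already do so.
\end{definition}

\begin{lemma}\label{lem:negation}
Suppose that every element of $\U$ is the value of a ground term. From a pattern $\pi(\vec x)$ and a cover bound $m$, one can compute a pattern formula that is equivalent to $\neg\pi(\vec x)$ in $\I_N$.
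\end{lemma}

\begin{proof}
Take the disjunction, over all lists of schemes $s_1,\dots,s_l$ with $0\leq l\leq m$, of
\[
\exists\vec z_1\dots\vec z_l\,\Bigl(
\forall\vec y\,\bigl(\theta(\vec x,\vec y)\to\bigvee_{i=1}^l\kappa_{s_i}(\vec y,\vec z_i)\bigr)
\wedge\bigwedge_{i=1}^l\;\bigwedge_{B\in\vec B_{s_i}(\vec z_i)}\neg B\Bigr).
\]
The universally quantified part is a constraint, so each disjunct is a pattern.

Suppose that a disjunct holds at $\vec a$. Then every solution $\vec b$ of $\theta(\vec a,\vec y)$ is blocked by an obstruction with base in $F$. Since $F$ is independent, \eqref{eq:block} gives $\vec A(\vec b)\not\subseteq F$. So $\pi(\vec a)$ is false.

Conversely, suppose that $\pi(\vec a)$ is false. Writing $\vec a$ with ground terms turns $\pi(\vec a)$ into a closed pattern $\pi_n$. By Lemma~\ref{lem:truth}, stage $n$ fails. By~\eqref{eq:block}, the finitely many obstructions with base in $F_n$ block all solutions of $\theta(\vec a,\vec y)$. At most $m$ of them suffice, and these witness a disjunct.
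\end{proof}

We now compute cover bounds in two settings, an infinite term algebra and linear arithmetic over $\mathbb Q$. An \emph{equation} is an equation between terms without selectors in the first setting, and a linear equation in the second. It may contain arbitrary ground terms. A \emph{cell} is a satisfiable finite conjunction of equations and of disequations, respectively of equations and strict linear inequalities. We use the same word for its solution set. Its \emph{dimension} is the number of variables that remain free when its equations are solved by unification, respectively by Gaussian elimination.

\begin{lemma}\label{lem:cell}
Let a cell $X$ of dimension $d$ be covered by finitely many sets, each of which is defined on $X$ by a Boolean combination of at most $e$ equations. Then at most $1+e+\dots+e^d$ of these sets cover $X$.
\end{lemma}

\begin{proof}
Call an equation \emph{proper} if it fails somewhere on $X$. Adding a proper equation to $X$ gives either the empty set or a cell of smaller dimension.

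We claim that for finitely many proper equations, some point of $X$ violates them all. Over $\mathbb Q$, the cell is a nonempty open subset of an affine space, and so it is not covered by finitely many proper affine subspaces. For terms, the claim is the independence of disequations~\cite{LMM88}, which can be seen as follows. Parametrize the solutions of the equations of $X$ by their $d$ free variables. Consider the given proper equations, together with the equations that are negated in $X$. After the parametrization, each of them is either unsolvable or determines one free variable as a function of the others. For $d=0$ this proves the claim. For $d>0$, each has at most $q^{d-1}$ solutions in a grid $W^d$ with $W\subseteq\U$ and $|W|=q$. So they do not cover the grid once $q$ exceeds their number.

Choose $p\in X$ that violates all proper equations occurring in the definitions of the covering sets. Some covering set $K$ contains $p$. Any point of $X$ that violates the proper equations in the definition of $K$ agrees with $p$ on all equations of that definition, and so lies in $K$. Hence $X\setminus K$ is contained in at most $e$ cells inside $X$ of smaller dimension. For $d=0$ there are no such cells. Induction on $d$ gives the bound.
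\end{proof}

A basis over linear arithmetic is \emph{equational} if each of its constraints is given as a Boolean combination of linear equations and of arbitrary constraints that mention the arguments of only one atom. The basis in Example~\ref{ex:double} is equational, and so is every basis of unit clauses.

\begin{lemma}\label{lem:bound}
A cover bound for any given pattern can be computed if $\A$ is a term algebra, or if $\A$ is linear arithmetic over $\mathbb Q$ and $H$ is equational.
\end{lemma}

\begin{proof}
If $\U$ is finite, the number of tuples $\vec y$ is a cover bound. Otherwise we compute numbers $c$, $d$ and $e$ with the following property. For each $\vec a$, the solutions of $\theta(\vec a,\vec y)$ form a union of at most $c$ cells of dimension at most $d$, possibly after a change of variables. On each of these cells, each set $\kappa_s(\vec y,\vec c)$ is a Boolean combination of at most $e$ equations. By Lemma~\ref{lem:cell}, the number $c\,(1+e+\dots+e^d)$ is then a cover bound.

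\emph{Rationals.} Each $\kappa_s$ is a Boolean combination of equations, of constraints on $\vec z$ alone, and of constraints on $\vec y$ alone. Let $e$ bound the number of its equations, and let $\Phi$ be the finite set of constraints of the last kind, over all schemes. Eliminate the quantifiers from $\theta$ and $\Phi$, and suppose that the results compare $q$ affine forms with zero. For fixed $\vec a$, the sign conditions on these forms divide the space of $\vec y$ into at most $3^q$ cells. On each cell, $\theta(\vec a,\vec y)$ and all members of $\Phi$ are constant. Constraints on $\vec z$ become constant once $\vec c$ is fixed. So we can take $c=3^q$ and $d=|\vec y|$.

\emph{Term algebras.} Eliminate the quantifiers from $\theta$ and from all $\kappa_s$. Let $e$ bound the number of atomic formulas in each result, and let $h$ bound the number of selector symbols in each term. Cut every component of a tuple of ground terms at depth $h+1$, replacing the subterms at that depth by distinct variables $\vec w$. This assigns to each value of $\vec y$ one of finitely many \emph{shapes}. The tuples of a given shape correspond bijectively to the values of its variables $\vec w$.

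Substitute a shape for $\vec y$ and ground terms for $\vec x$ and $\vec z$. By induction on terms, a term with $j\leq h$ selector symbols then simplifies to a selector-free term whose variables all have depth at least $h+1-j$. Indeed, the argument of each selector has a known head symbol, and applying the selector lowers depths by at most one. Every tester thus becomes true or false, and every other atomic formula becomes an equation in $\vec w$.

So, on each shape, $\theta(\vec a,\vec y)$ and all $\kappa_s(\vec y,\vec c)$ are Boolean combinations of at most $e$ equations. In particular, the former is a union of at most $2^e$ cells. Take $c$ to be $2^e$ times the number of shapes, and $d$ to be the largest number of variables in a shape.
\end{proof}

\begin{theorem}[Formula Evaluation]\label{thm:formulas}
Let $N$ be given with a basis $H$. Suppose that $\A$ is a term algebra, or that $\A$ is linear arithmetic over $\mathbb Q$ and $H$ is equational. Then every first-order formula over $\A$ and the free predicates is equivalent in $\I_N$ to a computable pattern formula. The first-order theory of $\I_N$ is decidable, uniformly in $H$.
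\end{theorem}

\begin{proof}
Use induction on the formula, written with $\neg$, $\vee$ and $\exists$. Constraints are patterns, and atoms are covered by Lemma~\ref{lem:atom}. Pattern formulas are closed under $\vee$ and $\exists$. To negate a pattern formula, negate each disjunct by Lemmas~\ref{lem:negation} and~\ref{lem:bound}, and use closure under $\wedge$. A sentence becomes a finite disjunction of closed patterns, which Lemma~\ref{lem:truth} decides.
\end{proof}

\begin{corollary}\label{cor:herbrand}
Suppose that positive hyperresolution with factoring and subsumption terminates on a finite satisfiable set of first-order clauses without equality. Then the set has a minimal Herbrand model with a decidable first-order theory. A decision procedure can be computed from the saturated set, and it is decidable whether two such sets over the same signature yield the same model.
\end{corollary}

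\begin{proof}
The saturated set is equivalent to the input. Apply Proposition~\ref{prop:hyper} and Theorems~\ref{thm:clauses} and~\ref{thm:formulas} over the term algebra of its signature.
\end{proof}

For unrestricted linear arithmetic, no choice of a minimal model gives formula evaluation.

\begin{theorem}\label{thm:limit}
Over linear arithmetic on each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, there is a finite satisfiable saturated clause set all of whose minimal models have undecidable first-order theories. Over $\mathbb Z$ it has an equational basis.
\end{theorem}

\begin{proof}
We use one predicate $P(a,b,c,x,y,z)$ and three positive clauses, which form a satisfiable saturated set:
\begin{enumerate}
\item $P(a,b,c,x,y,z)$, unless $0\leq x<a$, $0\leq y<b$ and $0\leq z<c$;
\item $P(a,b,c,x,y,z)\vee P(a,b,c,x',y',z')$, if exactly one of $(x,y)=(x',y')$ and $z=z'$ holds;
\item $P(a,b,c,x,y,z)\vee P(a',b',c',x',y',z')$, if $0<|u-v|<1$ for some $u\in\{x,y,z\}$ and $v\in\{x',y',z'\}$.
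\end{enumerate}
Over $\mathbb Z$ the third clause has no instances, and the first two are equational.

Take a minimal model, with maximal independent set $F$ of false atoms. Let $D$ be the set of numbers that occur among the last three arguments of an atom in $F$. This set is definable in the model. By clauses~1 and~3, its elements are non-negative and at least $1$ apart.

If an integer $n\geq0$ were an upper bound for $D$, then the atom with $a=b=c=n+2$ and $x=y=z=n+1$ could be added to $F$. So $D$ is unbounded. Put $D_a=\{x\in D\mid x<a\}$. The map $a\mapsto|D_a|$ is then an isomorphism from $(D,<)$ to $(\mathbb N,<)$.

For $a,b,c\in D$, clauses~1 and~2 show that the false atoms beginning with $a,b,c$ form a matching between $D_a\times D_b$ and $D_c$. If both sides had an unmatched element, the atom joining them could be added to $F$. It would not violate clause~3, because its last three arguments already lie in $D$. So the matching exhausts one side. It is therefore a bijection if and only if $|D_a|\cdot|D_b|=|D_c|$.

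Being a bijection is a first-order condition, so the model interprets $(\mathbb N,<,\cdot)$. Addition is definable from successor and multiplication~\cite{Rob49}, and undecidability follows.
\end{proof}

We can now review the four postulates, taking a finite clause set $N$ with a basis as the representation of $\I_N$.

\begin{description}
\item[Uniqueness.] The representation denotes one minimal model. Equivalent clause sets denote the same one, and a Horn set denotes its least model.
\item[Atom Test.] An atom whose arguments are ground terms is a unit clause, so Theorem~\ref{thm:clauses} decides it. The postulate also asks that this test be fast. We prove no complexity bound.
\item[Formula Evaluation.] Non-ground clauses can be evaluated over every effective structure. All sentences can be evaluated in the two settings of Theorem~\ref{thm:formulas}. By Theorem~\ref{thm:limit}, the rational case can be extended neither to all bases nor to the integers.
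\item[Equivalence Test.] Two representations denote the same model exactly when each model satisfies the other clause set, and this is decidable.
\end{description}

\section{Conclusion}\label{sec:conclusion}

For positive hyperresolution over an effective background structure, termination without a refutation is enough to obtain a model in which clauses can be evaluated. The Horn restriction and the restriction to function-free clauses are both unnecessary, even though symbolic and finite models may fail to exist. In first-order logic without equality, the same model answers every first-order query.

\paragraph{Future Work}
Two questions about linear arithmetic remain open here. First, Proposition~\ref{prop:ordered} allows disjunctive heads only for the greatest predicate. Does every finite $\prec$-saturated set without the empty clause have a model with decidable clause evaluation? Second, Theorem~\ref{thm:limit} concerns minimal models only, and its clause set is also satisfied by making every atom true. Does every finite satisfiable saturated set have some model, not necessarily minimal, with a decidable theory?

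On the practical side, Lemma~\ref{lem:truth} holds for any enumeration of the closed patterns. A prover that does not need the canonical model can therefore process the patterns of a user's queries as they arrive. Each pattern then costs one satisfiability problem in the background theory, and all answers are true in a single minimal model.

\end{document}
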